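# COMPARISON OF DIRICHLET FUNCTIONALS, CIFARELLI–REGAZZINI INEQUALITIES AND BETA-GAMMA PROCESSES

Claude

*Autonomous unpublished manuscript*

Let $P_\theta(g)$ be the integral of a nonnegative function $g$ against a Dirichlet process with shape $\theta H$. The Laplace functionals of James's Beta-Gamma processes are negative moments of such integrals, and the Cifarelli–Regazzini identity evaluates the moment of order $-\theta$. We ask how the moments compare when the total mass and the order both vary. For all positive masses and all real orders, we show that $\|P_{\theta_1}(g)\|_{t_1}\le\|P_{\theta_2}(g)\|_{t_2}$ holds for every $H$ and $g$ exactly when two explicit indices are ordered. This solves the comparison problem for Carlson's hypergeometric means with unrestricted weights. It yields the best power mean bounds, uniform in $H$, for the Laplace functional of every Beta-Gamma process, and a sharp entropy inequality. The main tool is a linear equation satisfied by a posterior moment given one observation.

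**1. Introduction.** Fix a probability measure $H$ on a Polish space $\mathcal Y$, and for $\theta>0$ let $P_\theta$ be a Dirichlet process with shape $\theta H$ [Ferguson (1973)]. Unless stated otherwise, functions on $\mathcal Y$ are measurable, nonnegative and satisfy

$$\int\log(1+g)\,dH<\infty, \tag{1}$$

so that $P_\theta(g)=\int g\,dP_\theta$ is finite. The identity of Cifarelli and Regazzini (1990) reads

$$E\big[(1+P_\theta(f))^{-\theta}\big]=\exp\Big\{-\theta\int\log(1+f)\,dH\Big\}. \tag{2}$$

Transforms whose order $q$ differs from the mass $\theta$ were studied by Lijoi and Regazzini (2004) and James (2005). James weighted the law of the Gamma process by the power $q-\theta$ of its total mass. He showed that the resulting Beta-Gamma process $\mu_{\theta,\theta-q}$ satisfies

$$\mathcal L_{\theta,q}(f):=E\big[e^{-\mu_{\theta,\theta-q}(f)}\big]=E\big[(1+P_\theta(f))^{-q}\big],\qquad \theta,q>0. \tag{3}$$

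This process has mean measure $qH$, so $-q^{-1}\log\mathcal L_{\theta,q}(f)$ is its Laplace exponent per unit of expected mass. By (2), this quantity is constant on the diagonal $q=\theta$. How is it ordered over the rest of the two-parameter family?

It is convenient to include positive moments in the question. Write $\|X\|_t=(EX^t)^{1/t}$ for $t\ne0$ and $\|X\|_0=\exp E\log X$, with values in $[0,\infty]$. The same quantity for $g$ under $H$ is the power mean $\|g\|_t$. Put

$$M_{\theta,t}(g)=\|P_\theta(g)\|_t,\qquad \theta>0,\ t\in\mathbb R, \tag{4}$$

so that $\mathcal L_{\theta,q}(f)^{-1/q}=M_{\theta,-q}(1+f)$. We ask for which parameters

$$M_{\theta_1,t_1}(g)\le M_{\theta_2,t_2}(g)\qquad\text{for all $H$ and $g$.} \tag{5}$$

With $\psi$ the digamma function, define

$$p(\theta,t)=\begin{cases}\dfrac{t}{\theta[\psi(\theta+t)-\psi(\theta)]},&t>-\theta,\\[2mm] t+\theta,&t\le-\theta,\end{cases}\qquad s(\theta,t)=\begin{cases}t,&t\ge0,\\ t/\theta,&t\le0,\end{cases} \tag{6}$$

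where $p(\theta,0)=1/(\theta\psi'(\theta))$. Our main result, Theorem 2.2, is that (5) *holds if and only if $p(\theta_1,t_1)\le p(\theta_2,t_2)$ and $s(\theta_1,t_1)\le s(\theta_2,t_2)$.* For a positive integer $n$, the index $p(\theta,n)$ is $n$ divided by the expected number of tables occupied by $n$ customers in the Chinese restaurant process.

One consequence extends (2), as an inequality, to every order. For $q<\theta$ and $p=p(\theta,-q)$,

$$\Big(\int(1+f)^p\,dH\Big)^{-q/p}\le\mathcal L_{\theta,q}(f)\le\exp\Big\{-q\int\log(1+f)\,dH\Big\}. \tag{7}$$

Both inequalities reverse for $q>\theta$. No better power mean bound holds for all $H$, and the two bounds merge into (2) as $q\to\theta$ for bounded $f$.

When $H$ has finite support, (4) is the hypergeometric mean of Carlson (1965, 1966), who compared it with power means. It is monotone in $t$, and Carlson and Tobey (1968) proved that it is monotone in $\theta$. Letac and Piccioni (2014) gave the convex order version of the latter result for general $H$.

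Sharp power mean bounds have been pursued for two-valued $g$ with a prescribed weight, where $M_{\theta,t}^t$ is a Gauss hypergeometric function. See Barnard and Richards (2001), Richards (2005) and, most recently, Deng, Peng and Zou (2026) and Yang and Tian (2026a, b). Those bounds use the weight and can be finer than ours for that weight. Here the law of $g$ is arbitrary, and both sides of (5) are hypergeometric means. Complete comparison theorems are known for other two-parameter families of means [see Páles (1988)], but we know of none for this one.

1.1. *Preliminaries and outline.* Call $g$ *elementary* if it is positive and takes finitely many values. The mean $M_{\theta,t}$ is homogeneous and nondecreasing in $g$, and nondecreasing in $t$. For elementary $g$ it is continuous in $t$ and in the probabilities of the values of $g$, and

$$M_{\theta,1}(g)=\|g\|_1,\qquad M_{\theta,-\theta}(g)=\|g\|_0,\qquad \lim_{\theta\to0}M_{\theta,t}(g)=\|g\|_t.$$

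It suffices to prove an inequality between these means for $H$ uniform on a finite set and $g>0$. Indeed, continuity in the probabilities gives all elementary $g$, and uniform approximation gives all $g$ bounded away from $0$ and $\infty$. For general $g$, apply monotone convergence to $\min(g+\delta,N)$, first as $N\uparrow\infty$ and then as $\delta\downarrow0$.

We use three known facts for elementary $g$. First, the Gamma identity gives, for $0<q<\theta$,

$$E[P_\theta(g)^{-q}]=\frac1{B(q,\theta-q)}\int_{\mathbb R}\exp\Big\{qv-\theta\int\log(1+e^vg)\,dH\Big\}\,dv. \tag{8}$$

This is Theorem 2.1(iii) of James (2005) after a change of variable. Second, Euler's transformation [Carlson (1977)] states that

$$E[P_\theta(g)^t]=\|g\|_0^{-\theta}\,E[P_\theta(1/g)^{-t-\theta}],\qquad t\in\mathbb R. \tag{9}$$

It holds because the law of $gP_\theta/P_\theta(g)$ has density $\|g\|_0^{-\theta}P(1/g)^{-\theta}$ with respect to that of $P_\theta$. Third, the Carlson–Tobey theorem says that $M_{\theta,t}(g)$ is nonincreasing in $\theta$ for $t\ge1$ and nondecreasing in $\theta$ for $t\le1$.

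Let $U_{a,b}$ be a Beta$(a,b)$ variable. Let $\beta_{\theta,t}(a)=\|U_{\theta a,\theta(1-a)}\|_t$ be the value of $M_{\theta,t}$ at the indicator of a set of measure $a$, with $\beta_{\theta,t}(1)=1$. For $a<1$ it vanishes if $\theta a+t\le0$. Otherwise

$$\beta_{\theta,t}(a)=\Big[\frac{\Gamma(\theta a+t)\Gamma(\theta)}{\Gamma(\theta a)\Gamma(\theta+t)}\Big]^{1/t}, \tag{10}$$

with the limit understood at $t=0$. Thus $\beta_{\theta,t}$ is continuous on $(0,1]$ when $t>-\theta$. When $t>0$, it is asymptotic to a positive multiple of $a^{1/t}$ as $a\to0$. If $g$ vanishes off a set $A$ of measure $a$ and is elementary on $A$, the independence of $P_\theta(A)$ and $P_\theta(\cdot\mid A)$ gives

$$M_{\theta,t}(g)=\beta_{\theta,t}(a)\,M_{a\theta,t}(g|_A), \tag{11}$$

where the last mean is computed under $H(\cdot\mid A)$.

For $t>-\theta$ put $\kappa=1/p$. The usual integral for $\psi$ gives

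$$\kappa(\theta,t)=\int_0^\infty e^{-v}h_t(v/\theta)\,dv,\qquad h_t(v)=\frac{1-e^{-tv}}{t(1-e^{-v})}. \tag{12}$$

Since $h_t(v)$ strictly decreases in $t$, both indices in (6) are continuous and strictly increasing in $t$. Moreover, $h_t(v)$ is the slope of the chord of $x^t/t$ over $[e^{-v},1]$, with $\log x$ in place of $x^t/t$ when $t=0$. So $\kappa$ strictly increases in $\theta$ for $t>1$ and strictly decreases in $\theta$ for $t<1$. Differentiating (10) yields

$$\log\beta_{\theta,t}(a)=-\int_a^1\kappa(b\theta,t)\,\frac{db}b,\qquad a\theta+t>0. \tag{13}$$

Section 2 begins with two propositions which identify the functions that could be extremal in (5). Three further propositions treat Beta variables, the rays $q=\lambda\theta$, and orders below $-\theta$. The main theorems follow, and Section 2.1 gives their consequences.

**2. Comparison of Dirichlet functionals.** For the next two propositions let $\mathcal Y=\{1,\dots,n\}$ and $H\{j\}=w_j>0$, and identify $g$ with a vector $x\in(0,\infty)^n$. Let $X=P_\theta(x)$, let $U=U_{1,\theta}$ be independent of $P_\theta$, and set

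$$R(z)=E\big[((1-U)X+Uz)^{t-1}\big],\qquad y(z)=M_{\theta,t}(x)^{1-t}R(z),\qquad z>0. \tag{14}$$

The variable $(1-U)X+Uz$ is a linear functional of a Dirichlet process whose shape is $\theta H$ plus a unit atom at a point where $g=z$. So $R(z)$ is a posterior moment given one observation with value $z$. Write $f[z,z']$ for the divided difference of $f$, with $f[z,z]=f'(z)$, and define

$$L_{\theta,t}f(z)=zf'(z)+\theta\sum_jw_jx_j\,f[z,x_j]-(t-1)f(z).$$

PROPOSITION 2.1. *The function $y$ has the following properties.*

(i) *$\partial M_{\theta,t}/\partial x_j=w_jy(x_j)$. If $x_j=x_k$ with $j\ne k$, the second derivative of $M_{\theta,t}$ in the direction $e_j/w_j-e_k/w_k$ is $(1/w_j+1/w_k)\,y'(x_j)$.*

(ii) *$L_{\theta,t}\,y=0$ on $(0,\infty)$.*

(iii) *$y$ is strictly increasing if $t>1$ and strictly decreasing if $t<1$. The function $\eta(z)=zy'(z)/y(z)$ is nondecreasing if $t>1$ or $t<-\theta$, and nonincreasing if $-\theta<t<1$.*

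PROOF. (i) We have $\partial M_{\theta,t}/\partial x_j=M_{\theta,t}^{1-t}E[P_\theta\{j\}X^{t-1}]$. By Ferguson's posterior formula the expectation is $w_jR(x_j)$. The first derivative in the stated direction is therefore $y(x_j)-y(x_k)$. On differentiating again at $x_j=x_k$, the terms due to the dependence of $y$ on $x$ cancel.

(ii) Let $(D_0,D_1,D_2)$ be Dirichlet$(\theta,1,1)$ and independent of $X$, and put $R_2(z,z')=E[(D_0X+D_1z+D_2z')^{t-2}]$. The posterior formula, now at total mass $\theta+1$, gives

$$\frac{\partial R(z)}{\partial x_j}=(t-1)\frac{\theta w_j}{\theta+1}R_2(z,x_j).$$

With $V$ an independent uniform variable,

$$R[z,z']=(t-1)E\Big[U\big((1-U)X+U(Vz+(1-V)z')\big)^{t-2}\Big]=\frac{t-1}{\theta+1}R_2(z,z'),$$

because the size-biased law of $U$ is Beta$(2,\theta)$. Hence $\partial R(z)/\partial x_j=\theta w_jR[z,x_j]$, a form of the Euler–Poisson relations in Carlson (1977). As $R$ is homogeneous of degree $t-1$ in $(x,z)$, Euler's homogeneity identity gives (ii).

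(iii) The first assertion is clear. For $t>1$, the function $R(e^\xi)$ is a mixture of log-convex functions of $\xi$, and so is log-convex. For $t<-\theta$, formula (9) at mass $\theta+1$ shows that $R(z)$ is a constant multiple of

$$z^{-1}E\big[((1-U)P_\theta(1/x)+U/z)^{-t-\theta}\big].$$

The exponent $-t-\theta$ is positive, so the same argument applies. For $-\theta<t<1$, formula (8) at mass $\theta+1$ and order $q=1-t$ shows that $R(e^\xi)$ is a constant multiple of

$$\int_{\mathbb R}\exp\Big\{qv-\theta\sum_jw_j\log(1+e^vx_j)-\log(1+e^{v+\xi})\Big\}\,dv.$$

The integrand is log-concave in $(v,\xi)$. Marginals of log-concave functions are log-concave [Prékopa (1973)], which finishes the proof. □

From now on, a subscript $i\in\{1,2\}$ on $M$, $\beta$, $p$, $s$, $\eta$ or $L$ refers to the parameters $(\theta_i,t_i)$. Most of the work concerns three configurations:

- (a) $t_1,t_2>1$ and $\theta_1<\theta_2$;
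- (b) $-\theta_i<t_i<1$ for $i=1,2$, and $\theta_1>\theta_2$;
- (c) $t_i<-\theta_i$ for $i=1,2$, and $\theta_1<\theta_2$.

PROPOSITION 2.2. *Assume* (a), (b) *or* (c), *and let $c_1,c_2,\varepsilon>0$. Suppose that $x\in(0,\infty)^n$ is a local minimum of*

$$\Phi(x)=c_2M_2(x)-c_1M_1(x)+\varepsilon\sum_jw_jx_j.$$

*Then all coordinates of $x$, with at most one exception, equal $\max_jx_j$.*

PROOF. Let $y_i$ be $c_i$ times the function $y$ for $(\theta_i,t_i)$, and put $u=y_2-y_1+\varepsilon$. By Proposition 2.1(i), $u(x_j)=0$ for all $j$. By Proposition 2.1(ii), $L_2y_2=0$ and

$$\sum_jw_jx_j\,y_1[z,x_j]=\theta_1^{-1}\big(t_1-1-\eta_1(z)\big)y_1(z).$$

Since $L_2u=-(L_2-L_1)y_1-\varepsilon(t_2-1)$, we obtain

$$L_2u=y_1F,\qquad F=t_2-t_1+\frac{\theta_2-\theta_1}{\theta_1}(\eta_1-t_1+1)-\frac{\varepsilon(t_2-1)}{y_1}. \tag{15}$$

In each of the three configurations, Proposition 2.1(iii) shows that $(\theta_2-\theta_1)\eta_1$ is nondecreasing and $-(t_2-1)/y_1$ is strictly increasing. So $F$ is strictly increasing.

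Away from the points $x_j$ we have $u[z,x_j]=u(z)/(z-x_j)$. There (15) is an ordinary differential equation, namely

$$z(\rho u)'=\rho\,y_1F,\qquad \rho(z)=z^{1-t_2-\theta_2}\prod_j|z-x_j|^{\theta_2w_j}.$$

By Rolle's theorem, $F$ has a zero strictly between any two consecutive distinct values of the $x_j$. Hence there are at most two values.

Suppose there are two, $z_-<z_+$. Then $F(z_-)<0$, and (15) at $z_-$ reads

$$z_-\Big(1+\theta_2\sum_{j:\,x_j=z_-}w_j\Big)u'(z_-)=y_1(z_-)F(z_-)<0.$$

If two coordinates were equal to $z_-$, Proposition 2.1(i) would give a direction in which $\Phi$ has negative second derivative. This is impossible at a local minimum. □

REMARK 2.1. Limiting the number of values of an extremal function through its first-order conditions is a familiar device; see Diaconis and Saloff-Coste (1996). In our problem $u$ depends on the whole unknown vector $x$, and (15) is what allows its zeros to be counted. The next proof uses a sign rule for Laplace integrals, a tool also used by Yang and Tian (2026b).

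PROPOSITION 2.3. *Assume* (a) *or* (b), *and $p_1\le p_2$. Then $\beta_1\le\beta_2$ on $(0,1]$.*

PROOF. Let $m(z)=1/z-1/(e^z-1)$. This is the mean of the density proportional to $e^{-zu}$ on $[0,1]$, so it is positive and decreasing on $\mathbb R$. Thus $\zeta(z)=zm'(z)/m(z)$ is nonnegative for $z\le0$ and negative for $z>0$. For $z>0$,

$$1+\zeta(z)=\frac{z(1-e^z+ze^z)}{(e^z-1)(e^z-1-z)}=\frac{\sum_{j\ge3}j(j-2)z^j/j!}{\sum_{j\ge3}(2^j-j-2)z^j/j!}.$$

The ratios $j(j-2)/(2^j-j-2)$ decrease. The first two are $1$ and $4/5$, and at each later step the numerator less than doubles while the denominator more than doubles. A quotient of positive power series with decreasing coefficient ratios is decreasing, so $\zeta$ decreases on $(0,\infty)$. Consequently, for $c>0$,

$$v\mapsto m(uv)/m(cv)\ \text{ increases on $(0,\infty)$ if $u<c$, and decreases if $u>c$.} \tag{16}$$

Put $D(v)=h_{t_1}(v/\theta_1)-h_{t_2}(v/\theta_2)$. By (12), the hypothesis says that $\int_0^\infty e^{-v}D(v)\,dv\ge0$. We claim that, for some $v_0\in[0,\infty)$, $D\le0$ on $(0,v_0)$ and $D\ge0$ on $(v_0,\infty)$.

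The derivative of $\log[(1-e^{-z})/z]$ is $-m(z)$, so

$$\log h_t(v/\theta)=v\int_{t/\theta}^{1/\theta}m(uv)\,du.$$

Therefore $D(v)$ has the sign of $\int\omega(u)m(uv)\,du$, where

$$\omega=\begin{cases}\mathbf 1_{[1/\theta_2,\,t_2/\theta_2]}-\mathbf 1_{[1/\theta_1,\,t_1/\theta_1]}&\text{in (a)},\\ \mathbf 1_{[t_1/\theta_1,\,1/\theta_1]}-\mathbf 1_{[t_2/\theta_2,\,1/\theta_2]}&\text{in (b)}.\end{cases}$$

In (a) with $t_2/\theta_2\ge t_1/\theta_1$ we have $\omega\ge0$, and $v_0=0$ works. In (b) we must have $t_1/\theta_1<t_2/\theta_2$, since otherwise $D<0$ everywhere. In the cases that remain, $\omega\ge0$ to the left of $c=1/\theta_1$ and $\omega\le0$ to its right. By (16), $\int\omega(u)m(uv)/m(cv)\,du$ is then nondecreasing in $v$. It cannot be negative for all $v$, and the claim follows.

If $a\theta_1+t_1\le0$, then $\beta_1(a)=0$. Otherwise $b\theta_i+t_i>0$ for both $i$ and all $b\in[a,1]$, and

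$$\kappa(b\theta_1,t_1)-\kappa(b\theta_2,t_2)=b\int_0^\infty e^{-bv}D(v)\,dv\ge be^{(1-b)v_0}\int_0^\infty e^{-v}D(v)\,dv\ge0.$$

Now apply (13). □

The next result concerns Beta-Gamma processes with a fixed ratio $q/\theta$. Its last step is the crossing argument of Nazarov and Podkorytov (2000).

PROPOSITION 2.4. *For $0<\lambda<1$ and elementary $g$, the mean $M_{\theta,-\lambda\theta}(g)$ is nondecreasing in $\theta$.*

PROOF. The function $V_g(v)=\int\log(1+e^vg)\,dH-\lambda v$ is strictly convex and tends to $\infty$ at both ends of $\mathbb R$. For $\ell>0$ there is a unique $a=a_g(\ell)$ with $V_g(a)=V_g(a+\ell)$. Call this common value $W_g(\ell)$. Then $W_g$ is the increasing rearrangement of $V_g$, and

$$\frac1{W_g'(\ell)}=\frac1{|V_g'(a)|}+\frac1{V_g'(a+\ell)}.$$

With $\mathbf 1$ the constant function, (8) becomes

$$E[P_\theta(g)^{-\lambda\theta}]=\int_0^\infty e^{-\theta W_g}\,d\ell\Big/\int_0^\infty e^{-\theta W_{\mathbf 1}}\,d\ell. \tag{17}$$

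Let $\Pi_g=V_g'+\lambda=\int e^vg/(1+e^vg)\,dH$. Jensen's inequality gives $\Pi_g'\le\Pi_g(1-\Pi_g)$, with equality for $g=\mathbf 1$. So, with $a'=a_{\mathbf 1}(\ell)$, the function

$$\operatorname{logit}\Pi_g(a+v)-\operatorname{logit}\Pi_{\mathbf 1}(a'+v)$$

is nonincreasing in $v$. It has the sign of $V_g'(a+v)-V_{\mathbf 1}'(a'+v)$, whose integral over $[0,\ell]$ is zero. Hence

$$V_{\mathbf 1}'(a')\le V_g'(a)<0<V_g'(a+\ell)\le V_{\mathbf 1}'(a'+\ell),$$

and so $0<W_g'\le W_{\mathbf 1}'$.

Let $\theta_1<\theta_2$, and scale $g$ so that (17) equals $1$ at $\theta_1$. Then $W_g$ and $W_{\mathbf 1}$ take a common value $c$ at some point. By the derivative bound, $W_g(\ell)$ lies between $c$ and $W_{\mathbf 1}(\ell)$ for every $\ell$. The function

$$\chi(w)=e^{-\theta_2w}-\frac{\theta_2}{\theta_1}e^{-(\theta_2-\theta_1)c}e^{-\theta_1w}$$

decreases for $w<c$ and increases for $w>c$. Thus $\chi(W_g)\le\chi(W_{\mathbf 1})$. Integration shows that (17) is at most $1$ at $\theta_2$, that is, $M_{\theta_2,-\lambda\theta_2}(g)\ge1$. □

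PROPOSITION 2.5. *Let $t=-\theta-r$ with $r\ge0$, and let $\gamma>0$.*

(i) *Let $g_n$ equal $z_n\in(0,1]$ on a set of measure $1/n$ and $1$ elsewhere. If $\gamma>r$ and $z_n\ge n^{-1/\gamma}$, then $M_{\theta,t}(g_n)\to1$. If $\gamma<r$ and $z_n\le n^{-1/\gamma}$, then $M_{\theta,t}(g_n)\to0$.*

(ii) *If $g$ takes the values $1$ and $z$ with probability $1/2$ each, then $M_{\theta,t}(g)$ is of exact order $z^{1+\theta/(2t)}$ as $z\to0$.*

PROOF. With $B_n=U_{\theta/n,\theta-\theta/n}$, formula (9) gives

$$M_{\theta,t}(g_n)^t=z_n^{-\theta/n}\,E[(1-B_n+B_n/z_n)^r].$$

For $r>0$, $EB_n^r$ is of exact order $1/n$ by (10). In the first case of (i), $z_n^{-\theta/n}\to1$, and $E(B_n/z_n)^r\to0$ if $r>0$. So the display tends to $1$. In the second case it is at least $z_n^{-r}EB_n^r$, which tends to $\infty$. For (ii), (9) shows that $M_{\theta,t}(g)^t$ is of exact order $z^{-\theta/2-r}=z^{t+\theta/2}$. □

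We can now pass from Beta variables to arbitrary functionals. Part (i) below also gives the best constant in configurations where (5) fails.

THEOREM 2.1. (i) *Assume* (b), *or assume* (a) *with $t_1<t_2$. Let $C>0$. Then $M_1(g)\le CM_2(g)$ for all $H$ and $g$ if and only if $\beta_1\le C\beta_2$ on $(0,1]$.*

(ii) *Assume* (c) *and $p_1\le p_2$. Then* (5) *holds.*

PROOF. Necessity in (i) follows by taking indicators. In (ii) we set $C=1$ and note that $\beta_1=\beta_2$. By continuity in $t_1$ we may also assume $p_1<p_2$ in (ii). The two parts are then treated together.

Suppose that $M_1\le CM_2$ fails for $H$ uniform on $n_0\ge2$ points. For each multiple $n$ of $n_0$, take $H$ uniform on $n$ points and put

$$\varepsilon_n=\max\{M_1(x)-CM_2(x):x\in[0,\infty)^n,\ \|x\|_1=1\}.$$

The maximum exists because each $M_i$ is continuous on $[0,\infty)^n$. Indeed, points near $x$ lie between $(1-\delta)x$ and $x+\delta$, and $M_i(x+\delta)\downarrow M_i(x)$ as $\delta\downarrow0$. Repeating coordinates shows that $\varepsilon_n\ge\varepsilon_{n_0}>0$.

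By homogeneity, $CM_2-M_1+\varepsilon_n\|\cdot\|_1$ is nonnegative on $[0,\infty)^n$ and vanishes at a maximizer $x$. Let $a$ be the proportion of positive coordinates of $x$. Since $M_1(x)>0$, we have $\beta_1(a)>0$, and hence $\beta_2(a)>0$. In (c) this forces $a=1$, and in (b) it forces $a\theta_i+t_i>0$. So the pairs $(a\theta_i,t_i)$ are in the same configuration as the pairs $(\theta_i,t_i)$.

By (11), Proposition 2.2 applies to the positive coordinates, with $c_1=\beta_1(a)$, $c_2=C\beta_2(a)$ and $\varepsilon=a\varepsilon_n$. After a permutation,

$$x=c\,(\underbrace{1,\dots,1}_{k},z_n,0,\dots,0),\qquad 1\le k\le n-1,\quad 0\le z_n\le1,\quad c\le n/k. \tag{18}$$

In part (i), monotonicity in $x$ now gives

$$0<\varepsilon_{n_0}\le\frac nk\Big[\beta_1\Big(\frac{k+1}n\Big)-C\beta_2\Big(\frac kn\Big)\Big]. \tag{19}$$

Pass to a subsequence along which $k/n$ converges. A positive limit contradicts (19), by continuity of the $\beta_i$. So $k/n\to0$. In (a), $\beta_i(a)$ is of exact order $a^{1/t_i}$ and $t_1<t_2$, so the bracket is eventually negative. In (b), choose $\tau\in(0,1)$ with $\tau\ge t_1$. Then $\beta_1(a)\le\beta_{\theta_1,\tau}(a)=o(a)$, so the right side of (19) has upper limit at most $0$. Both conclusions contradict (19).

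In part (ii), $a=1$, so (18) says that $x=cg_n$ with $g_n$ as in Proposition 2.5 and $c\le2$. Choose $-p_2<\gamma<-p_1$. Along a subsequence, either $z_n\ge n^{-1/\gamma}$ or $z_n\le n^{-1/\gamma}$. In the first case $M_2(g_n)\to1$ while $M_1(g_n)\le1$. In the second case $M_1(g_n)\to0$. Both contradict $\varepsilon_n\ge\varepsilon_{n_0}>0$. □

THEOREM 2.2. *Let $\theta_1,\theta_2>0$ and $t_1,t_2\in\mathbb R$. The inequality*

$$\|P_{\theta_1}(g)\|_{t_1}\le\|P_{\theta_2}(g)\|_{t_2}$$

*holds for every $H$ and every $g\ge0$ satisfying* (1) *if and only if*

$$p(\theta_1,t_1)\le p(\theta_2,t_2)\qquad\text{and}\qquad s(\theta_1,t_1)\le s(\theta_2,t_2).$$

PROOF. *Sufficiency.* Let $g$ be elementary. If $s_1\le1\le s_2$, then $M_1\le\|g\|_1\le M_2$. If $s_1\le-1\le s_2$, then $M_1\le\|g\|_0\le M_2$. If $\theta_1=\theta_2$, then $t_1\le t_2$. So we may assume that $\theta_1\ne\theta_2$ and that $s_1,s_2$ lie in the same one of the intervals $(1,\infty)$, $(-1,1)$ and $(-\infty,-1)$.

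In configuration (a), $p(\theta_1,t_1)\le p(\theta_2,t_2)<p(\theta_1,t_2)$, so $t_1<t_2$. Thus (a) and (b) are settled by Proposition 2.3 and Theorem 2.1(i) with $C=1$. Configuration (c) is Theorem 2.1(ii).

In the other cases we use only $s_1\le s_2$. Raising $t_1$ increases $M_1$, so we may assume $s_1=s_2=s$. If $s>1$ and $\theta_1>\theta_2$, or if $0\le s<1$ and $\theta_1<\theta_2$, the Carlson–Tobey theorem applies. If $-1<s<0$ and $\theta_1<\theta_2$, Proposition 2.4 applies.

Sufficiency is now proved whenever $t_1,t_2>0$. For $b>0$, the quantity

$$\kappa(\theta,b\theta)=\frac1b\int_1^{1+b}\kappa(u\theta,0)\,\frac{du}u$$

decreases in $\theta$. So both indices increase along the ray $t=b\theta$, and

$$M_{\theta,b\theta}(g)\ \text{ is nondecreasing in }\theta. \tag{20}$$

The last case is $s<-1$ and $\theta_1>\theta_2$. With $b=-s-1$, formula (9) gives

$$M_i(g)^s=\|g\|_0^{-1}M_{\theta_i,b\theta_i}(1/g)^b.$$

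By (20), $M_1(g)^s\ge M_2(g)^s$. Since $s<0$, this is the required inequality.

*Necessity.* Suppose first that $p_1>p_2$. If $p_1>0$, then $\beta_1(1-\delta)=1-\delta/p_1+o(\delta)$ by (13). The quantity $\beta_2(1-\delta)$ has the corresponding expansion if $p_2>0$, and vanishes if $p_2\le0$. So (5) fails for an indicator. If $p_1\le0$, apply Proposition 2.5(i) with $z_n=n^{-1/\gamma}$ and $-p_1<\gamma<-p_2$. It gives $M_1(g_n)\to1$ and $M_2(g_n)\to0$.

Suppose next that $s_1>s_2$. If $s_1>0$, choose $\tau\in(0,t_1)$ with $\tau\ge t_2$. Then $\beta_2(a)\le\beta_{\theta_2,\tau}(a)=o(\beta_1(a))$ as $a\to0$. If $-1<s_1\le0$, choose $a<1$ with $-s_1<a<-s_2$. Then $\beta_2(a)=0<\beta_1(a)$. If $s_1\le-1$, Proposition 2.5(ii) gives functions for which $M_i$ is of exact order $z^{1+1/(2s_i)}$, so that $M_1/M_2\to\infty$ as $z\to0$. □

REMARK 2.2. The means depend only on the law of $g$ under $H$. So the two conditions are already necessary for any single nonatomic $H$. For a fixed $H$ with atoms, such as a posterior base measure, they remain sufficient, but we do not claim that they are necessary.

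REMARK 2.3. Neither condition implies the other. The pairs $(2,-1)$, $(4,-2)$ and $(5/2,-1)$ have indices $(p,s)$ equal to $(1/2,-1/2)$, $(3/5,-1/2)$ and $(3/5,-2/5)$. Hence

$$\mathcal L_{5/2,1}(f)\le\mathcal L_{4,2}(f)^{1/2}\le\mathcal L_{2,1}(f)$$

for all $H$ and $f$. The mass $5/2$ cannot be lowered, and the mass $2$ cannot be raised. In general, every elementary $g$ is a multiple of some $1+f$. So $\mathcal L_{\theta_1,q_1}^{1/q_1}\ge\mathcal L_{\theta_2,q_2}^{1/q_2}$ holds for all $H$ and $f$ exactly when $q_1/\theta_1\ge q_2/\theta_2$ and $p(\theta_1,-q_1)\le p(\theta_2,-q_2)$. This answers the question raised after (3).

REMARK 2.4. For bounded real $f$, apply (20) to $g=1+f/b$, raise to the power $b$ and let $b\to\infty$. It follows that $\theta^{-1}\log E[e^{\theta P_\theta(f)}]$ is nondecreasing in $\theta$. This strengthens the superadditivity of $\theta\mapsto\log E[e^{\theta P_\theta(f)}]$ proved by Perrault et al. (2024).

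2.1. *Cifarelli–Regazzini inequalities and entropy.* Letting one of the two masses tend to zero gives bounds that involve a single integral against $H$. Write $t^+=\max(t,0)$.

COROLLARY 2.1. *Let $\theta>0$, $t,\alpha\in\mathbb R$ and $p=p(\theta,t)$.*

(i) *$\|g\|_\alpha\le\|P_\theta(g)\|_t$ for all $H$ and $g$ if and only if $\alpha\le\min(p,t^+)$.*

(ii) *$\|P_\theta(g)\|_t\le\|g\|_\alpha$ for all $H$ and $g$ if and only if $\alpha\ge\max(p,t^+)$.*

*In particular,* (7) *holds for $q<\theta$ and is reversed for $q>\theta$.*

PROOF. Fix $\alpha'\ne0$ and let $\theta'\to0$. Then $M_{\theta',\alpha'}(g)\to\|g\|_{\alpha'}$ for elementary $g$, and $p(\theta',\alpha')\to\alpha'$. The index $s(\theta',\alpha')$ equals $\alpha'$ if $\alpha'>0$ and tends to $-\infty$ if $\alpha'<0$. Theorem 2.2 therefore gives the lower bound for $\alpha'<\min(p,t^+)$ and the upper bound for $\alpha'>\max(p,t^+)$. Continuity in $\alpha'$ completes both "if" assertions.

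Suppose the bound in (i) holds. If $\alpha>0$, take $0<\alpha'<\alpha$. For small $\theta'$, what was just proved gives $M_{\theta',\alpha'}\le\|\cdot\|_\alpha\le M_{\theta,t}$. Theorem 2.2 then yields $\alpha\le\min(p,t^+)$ in the limit. If $\alpha\le0$, we need only exclude $p<\alpha$. In that event, use Proposition 2.5(i) with $z_n=n^{-1/\gamma}$ and $-\alpha<\gamma<-p$. Then $M_{\theta,t}(g_n)\to0$, whereas $\|g_n\|_\alpha\to1$.

Suppose the bound in (ii) holds. For the functions of Proposition 2.5(ii) we have $M_{\theta,t}(g)/z\to\infty$, by that proposition and monotonicity in $t$. Since $\|g\|_\alpha=O(z)$ when $\alpha<0$, we must have $\alpha\ge0$. Then $M_{\theta,t}\le M_{\theta',\alpha'}$ for $\alpha'>\alpha$ and small $\theta'$, and Theorem 2.2 gives $\alpha\ge\max(p,t^+)$. □

The bound with exponent $t^+$ is classical, and for $t\le-\theta-1$ the bound with exponent $p$ also follows from (9) and Jensen's inequality; compare Carlson (1965, 1966). For the ordinary Cauchy–Stieltjes transform, $q=1$, the exponent in (7) is $1-1/\theta$ when $\theta>1$ and $\theta-1$ when $\theta<1$.

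Our last result comes from differentiating at $t=1$. Write $\operatorname{Ent}(X)=E[X\log X]-EX\log EX$, and $\operatorname{Ent}_H(g)$ for the same functional of $g$ under $H$.

COROLLARY 2.2. *Let $c(\theta)=1-\theta\psi'(\theta+1)$. For bounded $g\ge0$, the ratio $\operatorname{Ent}(P_\theta(g))/c(\theta)$ is nondecreasing in $\theta$, and*

$$\operatorname{Ent}(P_\theta(g))\ge c(\theta)\operatorname{Ent}_H(g). \tag{21}$$

*For nonatomic $H$ the constant is best possible.*

PROOF. By uniform approximation we may take $g$ elementary. At $t=1$ we have $p=1$ and $\partial p/\partial t=c(\theta)$, which is positive because $\psi'(\theta+1)<1/\theta$. Let $\theta_1<\theta_2$, and define $t_i$ by $p(\theta_i,t_i)=1+\delta$ for small $\delta>0$. Then $t_1<t_2$ and $t_i=1+\delta/c(\theta_i)+o(\delta)$. Theorem 2.2 gives $M_1(g)\le M_2(g)$. The derivative of $\|X\|_t$ at $t=1$ is $\operatorname{Ent}(X)$, so the monotonicity follows on letting $\delta\to0$. Letting $\theta_1\to0$ gives (21).

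For the indicator of a set of measure $a$, the two entropies in (21) are $a[\psi(\theta a+1)-\psi(\theta+1)-\log a]$ and $-a\log a$. Their ratio tends to $c(\theta)$ as $a\to1$. □

Inequality (21) has a statistical meaning in the mixture model of Lo (1984). Draw $Y$ from $P_\theta$, and then an observation $Z$ from a bounded kernel density $K(\cdot\mid Y)$. Apply (21) to $g=K(z\mid\cdot)$ and integrate over $z$. With $I$ denoting mutual information, the result is

$$I(P_\theta;Z)\ge c(\theta)\,I(Y;Z).$$

Thus, for every such kernel and every base measure, the information in one observation about the mixing distribution is at least the fraction $c(\theta)$ of its information about its own latent variable. For $\theta=1$ this fraction is $2-\pi^2/6$.

## REFERENCES

Barnard, R. W. and Richards, K. C. (2001). A note on the hypergeometric mean value. *Comput. Methods Funct. Theory* **1** 81–88.

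Carlson, B. C. (1965). A hypergeometric mean value. *Proc. Amer. Math. Soc.* **16** 759–766.

Carlson, B. C. (1966). Some inequalities for hypergeometric functions. *Proc. Amer. Math. Soc.* **17** 32–39.

Carlson, B. C. (1977). *Special Functions of Applied Mathematics.* Academic Press, New York.

Carlson, B. C. and Tobey, M. D. (1968). A property of the hypergeometric mean value. *Proc. Amer. Math. Soc.* **19** 255–262.

Cifarelli, D. M. and Regazzini, E. (1990). Distribution functions of means of a Dirichlet process. *Ann. Statist.* **18** 429–442.

Deng, Q., Peng, H. and Zou, J. (2026). Sharp power-mean comparisons for Gauss hypergeometric functions. arXiv:2609.28944.

Diaconis, P. and Saloff-Coste, L. (1996). Logarithmic Sobolev inequalities for finite Markov chains. *Ann. Appl. Probab.* **6** 695–750.

Ferguson, T. S. (1973). A Bayesian analysis of some nonparametric problems. *Ann. Statist.* **1** 209–230.

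James, L. F. (2005). Functionals of Dirichlet processes, the Cifarelli–Regazzini identity and Beta-Gamma processes. *Ann. Statist.* **33** 647–660.

Letac, G. and Piccioni, M. (2014). The Dirichlet curve of a probability in $\mathbb R^d$. arXiv:1405.4744.

Lijoi, A. and Regazzini, E. (2004). Means of a Dirichlet process and multiple hypergeometric functions. *Ann. Probab.* **32** 1469–1495.

Lo, A. Y. (1984). On a class of Bayesian nonparametric estimates: I. Density estimates. *Ann. Statist.* **12** 351–357.

Nazarov, F. L. and Podkorytov, A. N. (2000). Ball, Haagerup, and distribution functions. *Oper. Theory Adv. Appl.* **113** 247–267.

Páles, Zs. (1988). Inequalities for differences of powers. *J. Math. Anal. Appl.* **131** 271–281.

Perrault, P., Belomestny, D., Ménard, P., Moulines, É., Naumov, A., Tiapkin, D. and Valko, M. (2024). A new bound on the cumulant generating function of Dirichlet processes. arXiv:2409.18621.

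Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* **34** 335–343.

Richards, K. C. (2005). Sharp power mean bounds for the Gaussian hypergeometric function. *J. Math. Anal. Appl.* **308** 303–313.

Yang, Z.-H. and Tian, J.-F. (2026a). The first type of power mean bounds for the Gaussian hypergeometric function. arXiv:2610.10581.

Yang, Z.-H. and Tian, J.-F. (2026b). The second type of power mean bounds for the hypergeometric mean. arXiv:2610.13699.
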